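# MedianFE: Group-By Feature Generation with Row-level Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-by features give a predictor access to statistics of the group that a row belongs to. Zhang et al. (2023) established their benefit in a model with $k$ groups of $h$ rows. Their bound evaluates the complexity of the hypothesis class at sample size $k$, as if each group were a single example. We show that the complexity can be evaluated at the number of rows $kh$, and squared, at the price of a term that measures how little the groups overlap. The new bound needs no additional assumption and is never worse than the original, up to a constant. It also reduces the error of the generated feature from $\tilde O(\sqrt{d/h})$ to $O(1/h)$. Matching lower bounds, valid for every feature generation method, give the minimax rate without logarithmic gaps in each fixed dimension $d\ge3$. Finally, we characterize the group distributions for which small complexity at sample size $kh$ suffices for learning.

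## 1 Introduction

Rows of a table often come in groups, such as the payments made with one card. Whether a payment is suspicious depends on how the card is normally used, which a single row does not reveal. Operators such as GroupByThenMean supply this information.

In the paper introducing OpenFE, Zhang et al. (2023) model the situation by a two-phase process with $k$ training groups, $k_2$ test groups, $h$ rows per group and $d$ numerical features. They prove that empirical risk minimization (ERM) with GroupByThenMean has test loss

$$
O\Big(\mathrm{Rad}_k+\sqrt{\ln(4/\delta)/k}+\sqrt{d\ln(4d(k+k_2)/\delta)/h}\Big) \tag{1}
$$

with probability $1-\delta$, where $\mathrm{Rad}_k$ is the Rademacher complexity of the loss class. They also give an instance on which every predictor without generated features has loss at least $3/64$.

Existing tools already give faster rates. Applied to one row per group, the theorem of Srebro et al. (2010) yields a bound of order $R_k^2\ln^3k+1/h+\ln(1/\delta)/k$, where $R_k$ is the worst-case Rademacher complexity of the class. This is the strongest published bound we know of for general classes.

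Two questions remain. The first is whether the other $h-1$ labels in each group help. Both bounds are vacuous for a class that can shatter $k$ points, however many rows the table has. The second is how far any feature generation method can go, since the $3/64$ bound concerns only methods that generate nothing.

We answer both questions. The main idea is to compare the groups at one value of the base features at a time. At a fixed value, hypotheses differ only in how they use the generated feature, so only this part of their complexity has to be paid for with groups. Our contributions are the following.

- We prove that a median of a few ERMs has loss $O(R_{kh}^2+T_k+1/h+\ln(8/\delta)/k)$. The *transfer term* $T_k$ is always at most $R_k^2$. When the groups overlap, it is small regardless of the complexity of the class.
- We prove matching lower bounds in the number of groups, the group size, the complexity, the overlap and the confidence.
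- We give a necessary and sufficient condition on the group distribution for $R_{kh}\to0$ to imply learnability.
- We extend the upper bound to noisy labels, arbitrary group statistics and discontinuous classes such as tree ensembles.

## 2 Problem Definition

We use the model of Zhang et al. (2023). Let $\mathcal X\subseteq\mathbb R^d$ be convex, with $\|x\|\le B$ on $\mathcal X$. Let $\mathcal F$ be a class of functions $f:\mathcal X\times\mathcal X\to[0,1]$ that are $C$-Lipschitz in the second argument, and let $f^*\in\mathcal F$. Let $\mathcal Q$ be a distribution over probability measures on $\mathcal X$.

Independently for $i=1,\dots,k$, we draw $P_i\sim\mathcal Q$ and then i.i.d. rows $X_{i1},\dots,X_{ih}\sim P_i$. The labels are $Y_{ij}=f^*(X_{ij},Z_i)$, where $Z_i$ is the unobserved mean of $P_i$. The table has $n=kh$ rows. GroupByThenMean generates $\hat Z_i=\frac1h\sum_jX_{ij}$. Put

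$$
\hat L_i(f)=\frac1h\sum_{j=1}^h\big(f(X_{ij},\hat Z_i)-Y_{ij}\big)^2 .
$$

The test loss $L(f)$ is the expectation of this quantity on a fresh group. This is the loss that the Rademacher argument behind (1) controls. Finite test sets are treated in the remarks after Theorem A.1.

With independent uniform signs $\epsilon_i$, define

$$
R_m=\sup_{u_1,\dots,u_m}\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_if(u_i),\qquad
\mathrm{Rad}_m=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_i\big(f(X_{i1},\hat Z_i)-Y_{i1}\big)^2 ,
$$

where the $u_i=(x_i,z_i)$ need not be distinct.

We say that $\mathcal Q$ has **overlap $\kappa$** if some measure $\mu$ of total mass at most $\kappa$ satisfies $P\le\mu$ almost surely. This holds, for example, if the groups have densities bounded by $\kappa$ on a unit cube. No lower bound on the densities is required. By convention, every $\mathcal Q$ has overlap $\infty$.

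## 3 MedianFE

MedianFE fits several ERMs and aggregates them. It needs no knowledge of $\mathcal Q$, $\kappa$ or $\delta$. We assume $k\ge16$, since otherwise our upper bounds hold for any predictor with values in $[0,1]$.

### 3.1 The Fitting Step

Let $J=\lfloor\log_2\log_4k\rfloor$. For each level $r=1,\dots,J$, reserve three blocks $I_{r,1},I_{r,2},I_{r,3}$ of $\lfloor k/4^r\rfloor$ groups each, with all blocks disjoint. For every word $a\in\{1,2,3\}^J$, compute

$$
f_a\in\arg\min_{f\in\mathcal F}\sum_{i\in S_a}\hat L_i(f),\qquad S_a=\bigcup_{r=1}^J I_{r,a_r}.
$$

This takes $3^J\le(\log_4k)^{1.59}$ fits, which is at most $27$ when $k<4^{16}$.

### 3.2 The Aggregation Step

The output $\hat f$ is the pointwise median of the $f_a$. On a new group it is evaluated at each row together with the group mean. Like each $f_a$, it is $C$-Lipschitz in the second argument.

## 4 Theoretical Advantage of Large Groups

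We state the results informally here, treating $B$ and $C$ as constants. Appendix A contains the formal statements and proofs.

**Theorem 4.1** (informal). *For every $\mathcal Q$ and $\mathcal F$, with probability at least $1-\delta$,*

$$
L(\hat f)=O\Big(\min\{\mathrm{Rad}_k,\;R_{kh}^2+T_k\}+\frac1h+\frac{\ln(8/\delta)}k\Big).
$$

*The transfer term satisfies $T_k\le R_k^2$. If $\mathcal Q$ has overlap $\kappa$ and $d\ge3$, then also $T_k=O((\kappa/k)^{2/d})$.*

The exponent $2/d$ is the price of an arbitrary Lipschitz dependence on the generated feature. For predictors $f(x,z)=a(x)+\langle b(x),z\rangle$ with $\|b\|\le C$, we get $T_k=O(\kappa/k)$ in every dimension, however rich $a$ and $b$ are. Suppose such a class has $R_m^2\asymp\min\{1,V/m\}$, with $V=k=h=\sqrt n$ and $\kappa=O(1)$. A bound in terms of $R_k$ is then of constant order, whereas Theorem 4.1 gives $O(n^{-1/2})$.

No other choice of features or learner does better in the worst case.

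**Theorem 4.2** (informal). *Fix $d\ge3$. Over classes with $R_m^2\le\rho(m)$ and group distributions with overlap $\kappa\in[2,\infty]$, the minimax test loss at confidence $1-\delta$ is of order*

$$
\Phi=\min\Big\{1,\;\rho(kh)+\min\big\{\rho(k),(\kappa/k)^{2/d}\big\}+\frac1h+\frac{\ln(1/\delta)}k\Big\}. \tag{2}
$$

The table lists the requirements for a small loss $\varepsilon$ when $\rho(m)=\min\{1,V/m\}$ with $V\ge1$, for fixed $d\ge3$ and $\delta$.

| Result | Groups $k$ | Group size $h$ | Status |
|---|---|---|---|
| Zhang et al. (2023) | $V/\varepsilon^2$ | $\ln(k+k_2)/\varepsilon^2$ | sufficient |
| Via Srebro et al. (2010) | $(V/\varepsilon)\ln^3(V/\varepsilon)$ | $1/\varepsilon$ | sufficient |
| This paper | $\min\{V/\varepsilon,\ \kappa\varepsilon^{-d/2}\}$ | $(1+V/k)/\varepsilon$ | necessary and sufficient |

Bounded overlap is not needed for consistency. Let $P^{\rm ac}$ be the part of $P$ that is absolutely continuous with respect to the pooled distribution $\bar P=\mathbb E P$. Call $\mathcal Q$ **transferable** if, for every open ball $D\subset\mathbb R^d$,

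$$
\nu_D:=\mathbb E\big[\mathbf 1\{Z\in D\}\,P\big]\ \ll\ \nu_D^{\rm ac}:=\mathbb E\big[\mathbf 1\{Z\in D\}\,P^{\rm ac}\big].
$$

This holds whenever the groups have densities with respect to a common $\sigma$-finite measure. It fails when the groups are point masses at continuously distributed locations.

**Theorem 4.3** (informal). *Fix $\mathcal Q$, and let the class vary with $k$ and $h$. The conditions $k,h\to\infty$ and $R_{kh}\to0$ guarantee that vanishing test loss is achievable if and only if $\mathcal Q$ is transferable.*

## 5 Related Work

The two-phase model is an instance of marginal transfer learning, which Blanchard et al. (2021) analyze for kernel classes. Distribution regression (Bachoc et al., 2023) samples in the same way but has one label per group. Splitting the error into within-group and between-group parts is standard in this literature; see also Gouk et al. (2022). Our contribution is the bound on the between-group part, which avoids the complexity of the full class.

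Dwork et al. (2025) characterize the number of domains needed for a threshold objective, assuming that all risks can be estimated within each domain. They observe that this number can be far below the VC dimension. Here a single group may be much too small for such estimates. Our overlap condition is the smoothness condition of Haghtalab et al. (2021), under which Block et al. (2024) study ERM on sequential data.

Voting over ERMs to remove logarithmic factors is due to Simon (2015) and Hanneke (2016). Our three-way recursion and its counting argument adapt Hanneke's. Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026) analyze majorities of three classifiers, and Høgsgaard et al. (2026) analyze medians of three interpolators under a cutoff loss. These results concern i.i.d. examples. The repetition of points in Step 1 below follows the argument that equal-norm type 2 implies type 2 (see James, 1978). Our lower bounds use the classical device of unseen cells (Ehrenfeucht et al., 1989).

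## 6 Conclusion & Limitations

When groups overlap, the complexity of a model with group-by features is paid for by rows. Groups are needed only to cover the feature space and to learn the dependence on the generated feature. We determined the resulting minimax rate and the exact condition under which rows suffice for consistency.

The results have three limitations. 1) The upper bound is proved for a median of ERMs, and we do not claim it for a single ERM. 2) The upper and lower bounds differ by a factor $O(d^2)$, and we match them only for $d\ge3$. 3) Optimality is in the worst case over classes of a given complexity, so a particular class may be easier.

## References

- Aden-Ali, Høgsgaard, Larsen, Zhivotovskiy (2024). Majority-of-three: The simplest optimal learner? *COLT*.
- Bachoc, Béthune, González-Sanz, Loubes (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
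- Bartlett, Bousquet, Mendelson (2005). Local Rademacher complexities. *Ann. Statist.*
- Blanchard, Deshmukh, Dogan, Lee, Scott (2021). Domain generalization by marginal transfer learning. *JMLR*.
- Block, Rakhlin, Shetty (2024). On the performance of empirical risk minimization with smoothed data. *COLT*.
- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
- Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*
- Dwork, Hu, Shao (2025). How many domains suffice for domain generalization? arXiv:2506.16704.
- Ehrenfeucht, Haussler, Kearns, Valiant (1989). A general lower bound on the number of examples needed for learning. *Inform. Comput.*
- Gouk, Bohdal, Li, Hospedales (2022). On the limitations of general purpose domain generalisation methods. arXiv:2202.00563.
- Haghtalab, Roughgarden, Shetty (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
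- Hanneke (2016). The optimal sample complexity of PAC learning. *JMLR*.
- Høgsgaard, Larsen, Zou (2026). The interplay between interpolation and aggregation in regression. arXiv:2605.29819.
- James (1978). Nonreflexive spaces of type 2. *Israel J. Math.*
- Kechris (1995). *Classical Descriptive Set Theory*. Springer.
- Meir, Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- Rawal, Zhivotovskiy (2026). Majority-of-three is optimal. arXiv:2606.13614.
- Simon (2015). An almost optimal PAC algorithm. *COLT*.
- Srebro, Sridharan, Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.*
- Zhang, Zhang, Fan, Luo, Liu, Liu, Cao, Li (2023). OpenFE: Automated feature generation with expert-level performance. *ICML*; arXiv:2211.12507.

## A Theoretical Results

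### Problem Setting

The model is that of Section 2. The letter $K$ denotes absolute constants that may change between occurrences. As usual, we assume that minimizers exist and are chosen by a fixed measurable rule, and that suprema over $\mathcal F$ reduce to countable ones. Put

$$\sigma^2=C^2\,\mathbb E\|X_{11}-Z_1\|^2\le C^2B^2.$$

**The transfer term.** For a Borel map $\psi:\mathcal X\to\mathbb R^d$, let $P^\psi$ be the law of $\psi(X)$ under $P$. Define $R_m^\psi$ like $R_m$, but using only points with $\psi(x_1)=\dots=\psi(x_m)$. Set

$$
T_k=\inf_{\psi,m,\mu}\Big\{(R_m^\psi)^2+\mathbb E\,(P^\psi-\mu)_+(\mathbb R^d)\Big\}. \tag{3}
$$

The infimum is over all such $\psi$, integers $1\le m\le k$, and measures $\mu$ of total mass at most $k/m$. For $\psi=\mathrm{id}$, the quantity $R_m^\psi$ measures only the dependence on $z$ at a fixed $x$. If some columns are constant within groups, $\psi$ can be the projection onto the other columns.

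**Standard tools.** Besides symmetrization, we use four facts.

* **(F1)** If $\phi_i$ is $c_i$-Lipschitz, then $\mathbb E\sup_f\sum_i\epsilon_i\phi_i(f(u_i))\le\mathbb E\sup_f\sum_i\epsilon_ic_if(u_i)$ (Meir and Zhang, 2003).
* **(F2)** A sum $\xi$ of $N$ independent signs has $\mathbb E|\xi|\ge\sqrt{N/2}$ (Szarek, 1976).
* **(F3)** For i.i.d. $\xi_1,\dots,\xi_\ell\in[0,1]$, we have $\sum_i\xi_i\le2\ell\,\mathbb E\xi_1+t$ with probability at least $1-e^{-t}$ (Chernoff's bound).
* **(F4)** Let $G_1,\dots,G_\ell$ be i.i.d., and let $W=\sup_g(\mathbb Eg-\frac1\ell\sum_ig(G_i))$ over a class of $[0,1]$-valued functions of variance at most $v$. Then $W\le2\mathbb EW+\sqrt{2vt/\ell}+2t/\ell$ with probability at least $1-e^{-t}$ (Bousquet, 2002).

The sequences $R_m$ and $R^\psi_m$ are nonincreasing, as one sees by averaging leave-one-out sums. The sequences $mR_m$ and $m\,\mathrm{Rad}_m$ are nondecreasing by Jensen's inequality.

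### Learnability with Feature Generation

**Theorem A.1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
L(\hat f)\le K\Big(\min\{\mathrm{Rad}_k,\;R_n^2+T_k\}+\frac{\sigma^2}h+\frac{\ln(8/\delta)}k\Big).
$$

*Proof.* Let $t=\ln(8/\delta)\ge1$, and fix $(\psi,m,\mu)$ admissible in (3). Fix $f^\circ\in\mathcal F$, and write $e_f=|f-f^\circ|$ and $U_{ij}=(X_{ij},Z_i)$.

Steps 1–3 will be reused later. They rely only on three properties: the groups are i.i.d.; given $(P_i,Z_i)$, the $X_{ij}$ are i.i.d. from $P_i$; and $f_a\in\mathcal F$ depends only on the groups in $S_a$.

**Step 1: weighted Rademacher sums.** For all points $u_1,\dots,u_N$, weights $c_i\ge0$ and integers $M\ge1$, we claim that

$$
\mathbb E\sup_f\sum_{i=1}^N\epsilon_ic_ie_f(u_i)\le\sqrt{8(M+N)}\;R_M\,\|c\|_2. \tag{4}
$$

If the points share one value of $\psi$, then $R_M$ can be replaced by $R_M^\psi$.

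By homogeneity, assume $\|c\|_2^2=M+N$. Let $\xi_i$ be independent sums of $n_i=\lceil c_i^2\rceil$ signs. Then $M'=\sum_in_i$ lies in $[M,2(M+N)]$, and $c_i\le\sqrt2\,\mathbb E|\xi_i|$ by (F2). Since $\xi_i$ has the law of $\epsilon_i|\xi_i|$, (F1) and Jensen's inequality bound the left side of (4) by

$$
\sqrt2\,\mathbb E\sup_f\sum_i\xi_if(u_i)\le\sqrt2\,M'R_{M'}\le2\sqrt2\,(M+N)R_M .
$$

Here the sum is viewed as a Rademacher sum in which $u_i$ is repeated $n_i$ times. Repetition preserves a common value of $\psi$, so both versions follow.

**Step 2: one block.** Let $\lambda(P,s)$ and $p(P,s)$ be the densities of the minimum $P^\psi\wedge\mu$ with respect to $P^\psi$ and $\mu$, respectively. Both lie in $[0,1]$. Let $P(\cdot\mid s)$ be the law of $X$ given $\psi(X)=s$. Take jointly measurable versions, and set $p=0$ on the null set where $P(\cdot\mid s)$ is not carried by $\psi^{-1}(s)$. Define a measure $\Pi$ by

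$$
\Pi g=\mathbb E\big[\lambda(P,\psi(X))\,g(X,Z)\big]
=\int\mathbb E\Big[p(P,s)\int g(x,Z)\,P(dx\mid s)\Big]\mu(ds).
$$

It is dominated by the law of $(X,Z)$ and has mass $1-\gamma$, where $\gamma=\mathbb E(P^\psi-\mu)_+(\mathbb R^d)$. For functions, write $\|g\|^2=\Pi g^2$.

For a block $I$ of $\ell\le k$ groups, let

$$\hat\Pi g=\frac1{\ell h}\sum_{i\in I}\sum_j\lambda(P_i,\psi(X_{ij}))\,g(U_{ij}),$$

and let $\tilde\Pi g$ be its conditional expectation given all the $(P_i,Z_i)$. Fix a function $w$ with values in $[0,1]$.

*Within groups.* The rows are conditionally independent. Symmetrize and apply (4) with $M=n$, $N=\ell h$ and weights $\lambda w$. Since $\mathbb E\|c\|_2^2\le\ell h\|w\|^2$,

$$
\mathbb E\sup_f(\tilde\Pi-\hat\Pi)(we_f)\le\frac2{\ell h}\cdot4\sqrt n\,R_n\sqrt{\ell h}\,\|w\|=8\sqrt{k/\ell}\;R_n\|w\|. \tag{5}
$$

*Between groups.* Put $\phi_i(f,s)=p(P_i,s)\int(we_f)(x,Z_i)\,P_i(dx\mid s)$. Moving the supremum inside the integral over $s$ gives

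$$
\mathbb E\sup_f(\Pi-\tilde\Pi)(we_f)\le\int\mathbb E\sup_f\frac1\ell\sum_{i\in I}\big(\mathbb E\phi_i(f,s)-\phi_i(f,s)\big)\,\mu(ds).
$$

Fix $s$. Given $(P_i,Z_i)$, independently draw $\chi_i\sim\mathrm{Bernoulli}(p(P_i,s))$ and $X_i'\sim P_i(\cdot\mid s)$, and put $U_i'=(X_i',Z_i)$. Then $\phi_i(f,s)$ is the conditional mean of $\chi_i\,(we_f)(U_i')$. Let $\theta(s)=\mathbb E\chi_i$ and $v(s)=\mathbb E\chi_iw(U_i')^2$.

All points with $\chi_i=1$ have $\psi(X_i')=s$. Apply Jensen's inequality, symmetrization, (4) with $M=m$ and $N=\sum_i\chi_i$, and Cauchy–Schwarz. The integrand is then at most

$$
\frac2\ell\,\mathbb E\sup_f\sum_{i\in I}\epsilon_i\chi_i\,(we_f)(U_i')\le\frac{2\sqrt8}\ell\,R_m^\psi\sqrt{(m+\ell\theta(s))\,\ell v(s)} .
$$

We have $\int v\,d\mu=\|w\|^2$ and $\int(m+\ell\theta)\,d\mu\le k+\ell\le2k$. A second use of Cauchy–Schwarz gives

$$
\mathbb E\sup_f(\Pi-\tilde\Pi)(we_f)\le8\sqrt{k/\ell}\;R_m^\psi\|w\|. \tag{6}
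$$

*Concentration.* The quantity $\hat\Pi(we_f)$ is an average over $\ell$ i.i.d. groups of variables in $[0,1]$ with second moment at most $\|w\|^2$. Apply (F4) with (5) and (6). Also use $\hat\Pi(we_f)\le(\hat\Pi w^2)^{1/2}(\hat\Pi e_f^2)^{1/2}$, and bound $\hat\Pi w^2$ by (F3). For any $t'>0$, with probability at least $1-2e^{-t'}$, every $f\in\mathcal F$ satisfies

$$
\Pi(we_f)\le\sqrt{\Big(2\|w\|^2+\frac{t'}\ell\Big)\hat\Pi e_f^2}
+\Big(16\sqrt{\frac k\ell}\,(R_n+R_m^\psi)+\sqrt{\frac{2t'}\ell}\Big)\|w\|+\frac{2t'}\ell . \tag{7}
$$

**Step 3: aggregation.** Write $e_a=e_{f_a}$. Fix a number $\alpha\ge0$, and let $\zeta^2=\alpha^2+R_n^2+(R_m^\psi)^2+t/k$. We claim that, outside an event of probability at most $3e^{-t}$,

$$
\max_a\sum_{i\in S_a}\frac1h\sum_je_a(U_{ij})^2\le k\alpha^2
\quad\Longrightarrow\quad\|\hat f-f^\circ\|\le K\zeta. \tag{8}
$$

For a word $b$ of length at most $J$, let $M_b$ and $\bar e_b$ be the pointwise median and mean of the $e_a$ over all $a$ extending $b$. More than half of the $f_a$ are at least as far from $f^\circ$ as their median is, so $|\hat f-f^\circ|\le M_\emptyset$. Moreover, for $|b|<J$,

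$$
M_b^2\le2\sum_{c\ne c'}M_{bc}\,\bar e_{bc'}, \tag{9}
$$

where $c,c'\in\{1,2,3\}$. To see this, fix a point, and let $\pi_c$ be the fraction of words extending $bc$ with $e_a\ge M_b$. Then $\pi_1+\pi_2+\pi_3>3/2$. Some $c$ has $\pi_c>1/2$, and hence $M_{bc}\ge M_b$. The other two fractions sum to at least $1/2$, so $\sum_{c'\ne c}\bar e_{bc'}\ge M_b/2$.

Now let $|b|=r-1$ and $c\ne c'$. The function $M_{bc}$ does not depend on the block $I_{r,c'}$. We condition on all other groups and apply (7) to this block, with $w=M_{bc}$ and $t'=t+2r$. The total failure probability over $r,b,c,c'$ is at most

$$\sum_{r\ge1}6\cdot3^{r-1}\cdot2e^{-t-2r}\le3e^{-t}.$$

At level $r$ we have $k/\ell\le2\cdot4^r$ and $t'\le4^rt$, so $t'/\ell\le2\cdot16^r\zeta^2$. If $a$ extends $bc'$, then $I_{r,c'}\subseteq S_a$, and the premise of (8) gives $\hat\Pi e_a^2\le2\cdot4^r\zeta^2$. Thus, for an absolute constant $K_0\ge1$,

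$$
\Pi(M_{bc}\,e_a)\le K_0\,4^r\zeta\,\max\{\|M_{bc}\|,4^r\zeta\}.
$$

Set $y_r=\max\{1,\max_{|b|=r}\|M_b\|/(4^r\zeta)\}$. Averaging over $a$ and integrating (9) gives $y_{r-1}^2\le192K_0\,y_r$. Also $y_J\le\sqrt k$, because $\zeta\ge k^{-1/2}$. Since $2^J>\frac12\log_4k$,

$$
y_0\le192K_0\,(\sqrt k)^{2^{-J}}\le768K_0 .
$$

This proves (8).

**Step 4: the generated feature.** Take $f^\circ=f^*$ and $\eta_i=\min\{1,C\|\hat Z_i-Z_i\|\}$. Replacing $Z_i$ by $\hat Z_i$ changes any $f\in\mathcal F$ by at most $\eta_i$, and $\mathbb E\eta_i^2\le\sigma^2/h$. By the definition of $f_a$ and (F3), with probability at least $1-e^{-t}$, all $a$ satisfy

$$
\sum_{i\in S_a}\hat L_i(f_a)\le\sum_{i\in S_a}\hat L_i(f^*)\le\sum_{i=1}^k\eta_i^2\le\frac{2k\sigma^2}h+t. \tag{10}
$$

Since $e_a(U_{ij})\le|f_a(X_{ij},\hat Z_i)-Y_{ij}|+\eta_i$, the premise of (8) holds with $\alpha^2=8\sigma^2/h+4t/k$. With probability at least $1-4e^{-t}$, therefore,

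$$
\|\hat f-f^*\|^2\le K\big(R_n^2+(R_m^\psi)^2+\sigma^2/h+t/k\big). \tag{11}
$$

The Lipschitz property of $\hat f$ gives $L(\hat f)\le2\|\hat f-f^*\|^2+2\gamma+2\sigma^2/h$. Choosing $(\psi,m,\mu)$ within $1/k$ of the infimum in (3) proves the bound with $R_n^2+T_k$.

**Step 5: the bound with $\mathrm{Rad}_k$.** We use the rescaling argument of Bartlett et al. (2005). Let $I$ be one of the three blocks of level one, of size $\ell\ge k/8$. Put $\hat L_I=\frac1\ell\sum_{i\in I}\hat L_i$ and $W=\sup_f(L(f)-\hat L_I(f))$.

As in Zhang et al. (2023), symmetrizing over groups and moving the average over rows outside the supremum gives $\mathbb EW\le2\mathrm{Rad}_\ell\le16\mathrm{Rad}_k$. Since $W\ge-\hat L_I(f^*)$, we get $\mathbb EW_+\le16\mathrm{Rad}_k+\sigma^2/h$.

Let $A=K_1(\mathrm{Rad}_k+\sigma^2/h+t/k)$. The variables $\min\{1,A/L(f)\}\hat L_i(f)$ lie in $[0,1]$ and have variance at most $A$. Their uniform deviation is at most $W_+$. For a large absolute constant $K_1$, (F4) bounds this deviation by $A/2$ with probability at least $1-e^{-t}$. On that event, $L(f)\le A+2\hat L_I(f)$ for every $f$.

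Each $S_a$ contains a block of level one, so (10) gives $L(f_a)\le KA$ for all $a$. More than half of the $f_a$ are at least as far from a given label as their median is. Hence $L(\hat f)\le2\cdot3^{-J}\sum_aL(f_a)\le KA$. The total failure probability is at most $7e^{-t}\le\delta$. ∎

**Remarks.** The loss is at most $1$, and $\min\{1,x\}\le\sqrt x$, so Theorem A.1 implies (1) for $\hat f$. For a finite test set of $k_2$ groups, (F3) bounds the average loss by $2L(\hat f)+\ln(1/\delta)/k_2$ with probability at least $1-\delta$.

The remaining claims about $T_k$ follow from the next lemma.

**Lemma A.2.** *We always have $T_k\le R_k^2$. If $\mathcal Q$ has overlap $\kappa\le k$, then $T_k\le(R^{\rm id}_{\lfloor k/\kappa\rfloor})^2$. Moreover,*

$$R_m^{\rm id}\le K(1+CB)\,m^{-1/\max\{d,3\}}.$$

*If every $f$ has the form $a(x)+\langle b(x),z\rangle$ with $\|b\|\le C$, then $R^{\rm id}_m\le(1+2CB)/\sqrt m$.*

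*Proof.* For the first claim, take $\psi=0$, $m=k$ and $\mu=\delta_0$. For the second, take $\psi=\mathrm{id}$ and the measure $\mu$ that witnesses the overlap. For the last, write $f(x,z)=f(x,z_0)+\langle b(x),z-z_0\rangle$ with $z_0\in\mathcal X$, and use Cauchy–Schwarz.

The third claim is the chaining estimate of Dudley (1969). Embedding in $\mathbb R^3$ if necessary, assume $d\ge3$. Let $\mathcal N_r\subseteq\mathcal X$ be a $2B2^{-r}$-net with $|\mathcal N_0|=1$ and $|\mathcal N_r|\le2^{(r+1)d}$. Let $q\ge0$ be the largest integer with $2^{(q+1)d}\le m$, or $q=0$ if there is none. Then $2^{-q}\le4m^{-1/d}$.

Link each $z_i$ to its nearest point in $\mathcal N_q$, and each point of $\mathcal N_r$ to its nearest point in $\mathcal N_{r-1}$. Telescope $f(x,z_i)$ along these links. The root contributes at most $m^{-1/2}$ to the Rademacher average, and the links out of the $z_i$ contribute at most $2CB2^{-q}$. For $1\le r\le q$, the links out of $\mathcal N_r$ contribute at most

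$$4CB2^{-r}\sqrt{|\mathcal N_r|/m}\le4CB\,2^{-q}\,2^{-(q-r)(d/2-1)}.$$

Summing the geometric series completes the proof. ∎

Cross-fitting removes the Lipschitz and realizability assumptions. Let each group draw a joint law of $(X,Y)$ on $\mathcal X\times[0,1]$, with $X$-marginal $P$, and then an even number $h$ of i.i.d. rows. Let $H:\mathcal X^{h/2}\to\mathbb R^{d'}$ be any group statistic, and let $\mathcal F$ be any class of functions $\mathcal X\times\mathbb R^{d'}\to[0,1]$. Give each row the value of $H$ on the half of its group that does not contain it, and define $L$ with this feature.

**Theorem A.3.** *In this setting, MedianFE trained on the second half of each group satisfies, with probability at least $1-\delta$,*

$$L(\hat f)\le K\Big(\inf_{f\in\mathcal F}L(f)+R_n^2+T_k+\frac{\ln(8/\delta)}k\Big).$$

*Proof.* Let $Z_i$ be the value of $H$ on the first half of group $i$. Given $(P_i,Z_i)$, the features in the second half are i.i.d. from $P_i$. Steps 1–3 therefore apply with $h/2$ rows per group, and $R_{n/2}\le2R_n$.

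Choose $f^\circ$ within $1/k$ of the infimum, and let $\hat L_i$ be the loss on the second half. The triangle inequality and the definition of $f_a$ bound the left side of the premise in (8) by $4\sum_{i\le k}\hat L_i(f^\circ)$. By (F3), the premise holds for $\alpha^2=8L(f^\circ)+4t/k$ with probability at least $1-e^{-t}$. Finally, $L(\hat f)\le2L(f^\circ)+2\|\hat f-f^\circ\|^2+2\gamma$, and we choose $(\psi,m,\mu)$ as in Step 4. ∎

### With Arbitrary Feature Generation

We return to the model of Section 2. A *learner* may now be randomized, may know $\mathcal F$ and $\mathcal Q$, and may output any map from the unlabeled rows of a fresh group to predictions for them. This covers every feature generation function. It also covers the use of other unlabeled groups, which the learner can simulate.

Let $\mathcal X$ be the unit ball and $C=1$. Let $\rho:\mathbb N\to(0,1]$ be nonincreasing, with $\rho(1)=1$ and $m\rho(m)$ nondecreasing. Call $(\mathcal F,\mathcal Q)$ *admissible* if $R_m^2\le\rho(m)$ for all $m$ and $\mathcal Q$ has overlap $\kappa$.

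**Theorem A.4.** *Let $d\ge3$, $\kappa\in[2,\infty]$ and $\delta\in(0,1/4]$, and let $\Phi$ be as in (2).*

1. *For every admissible pair and every $f^*\in\mathcal F$, we have $L(\hat f)\le K\Phi$ with probability at least $1-\delta$.*
2. *There is an admissible pair on which every learner, for some $f^*\in\mathcal F$, has loss at least $\Phi/(Kd^2)$ with probability greater than $\delta$.*

*Proof.* Part 1 follows from Theorem A.1 and Lemma A.2. When $\kappa>k$, the inner minimum in (2) equals $\rho(k)$.

For part 2, it suffices to treat each of the four summands in (2), capped at $1$, and select the instance for the largest. Three of the instances use a class

$$\mathcal F=\Big\{\sum_{c=1}^N\omega_c\varphi_c:\ \omega\in\{0,1\}^N\Big\},$$

where the $\varphi_c$ take values in $[0,\beta]$, are $1$-Lipschitz in $z$, and are positive on disjoint sets. Each member is the maximum of its summands, so it is $1$-Lipschitz in $z$. If $m_c$ of $m$ given points satisfy $\varphi_c>0$, their Rademacher average is at most $\frac\beta{2m}\sum_c\sqrt{m_c}$. Hence

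$$
R_m^2\le\frac{\beta^2}4\min\{1,N/m\}. \tag{12}
$$

If $N\le4M$ and $\beta^2\le\rho(M)$ for some $M$, this is at most $\rho(M)\min\{1,M/m\}\le\rho(m)$.

In these three instances, $\varphi_c(X,Z)\in\{0,\beta\}$ almost surely. Call $\{\varphi_c=\beta\}$ a cell, and let $u$ be the probability that a fresh row falls in a cell containing no training row. Draw $\omega$ uniformly. Condition on the training groups, their latent laws, the bits of the visited cells and the learner's randomness.

The remaining bits are still uniform. Pair each assignment of them with its complement. Since $y^2+(y-\beta)^2\ge\beta^2/2$, the two losses sum to at least $\beta^2u/2$. Therefore

$$
L\ge\beta^2u/4\quad\text{with conditional probability at least }1/2. \tag{13}
$$

A probability bound for uniform $\omega$ implies the same bound for some fixed $\omega$.

*The term $\rho(kh)$.* Let every $P$ be uniform on the same $N=2n$ points $x_c$. Take $\varphi_c=\beta\mathbf 1\{x=x_c\}$ with $\beta^2=\rho(n)$. The pair is admissible and $u\ge1/2$, so (13) gives loss at least $\rho(n)/8$.

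*The term $\min\{\rho(k),(\kappa/k)^{2/d}\}$.* Let $q=\lfloor\min\{\kappa/2,k\}\rfloor$ and $g=\lceil2k/q\rceil$, so that $N=qg\in[2k,3k]$. Choose distinct $\tau_1,\dots,\tau_q\in[1/2,1]$. With $\mathbf e_j$ the standard basis vectors, let $A_a=\{\pm\tau_a\mathbf e_j:j\le d\}$. Choose grid points $z_1,\dots,z_g\in[-\frac1{2d},\frac1{2d}]^d$ at mutual distance at least $g^{-1/d}/d$. Let $\mathcal Q$ be uniform on the $N$ laws

$$
P_{a,b}(\pm\tau_a\mathbf e_j)=\frac1{2d}\Big(1\pm\frac{d\,z_{b,j}}{\tau_a}\Big).
$$

The law $P_{a,b}$ is carried by $A_a$, has mean $z_b$, and gives each point mass at most $1/d$. Placing mass $1/d$ on all $2dq$ points shows that $\mathcal Q$ has overlap $2q\le\kappa$. Take

$$
\varphi_{a,b}(x,z)=\mathbf 1\{x\in A_a\}\,(\beta-\|z-z_b\|)_+,\qquad\beta=\min\Big\{\sqrt{\rho(k)},\frac{g^{-1/d}}{2d}\Big\}.
$$

The pair is admissible by (12) with $M=k$. Each group visits one cell, so $u\ge1/2$. Since $1/g\ge\min\{\kappa/k,1\}/12$, we have $\beta^2\ge\min\{\rho(k),(\kappa/k)^{2/d}\}/(48d^2)$, and (13) applies.

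*The term $\ln(1/\delta)/k$.* Let $P$ be the point mass at $\mathbf e_1$ with probability $\pi=\min\{\frac12,\frac1{2k}\ln\frac1{2\delta}\}$, and the point mass at $0$ otherwise. Take $N=\beta=1$ and $\varphi_1=\mathbf 1\{x=\mathbf e_1\}$. The pair is admissible. The cell is unvisited with probability $(1-\pi)^k>e^{-2\pi k}\ge2\delta$. By (13), with probability greater than $\delta$ the loss is at least $\pi/4\ge\frac1{16}\min\{1,\ln(1/\delta)/k\}$.

*The term $1/h$.* Let $\mathcal F$ contain only $f^*(x,z)=(1+\langle z,\mathbf e_1\rangle)/2$. Let $\mathcal Q$ be uniform on the two laws $P_\pm$ on $\{-\mathbf e_1,\mathbf e_1\}$ with means $\pm\theta\mathbf e_1$, where $\theta=1/(4\sqrt h)$. The pair is admissible, and

$$\mathrm{KL}(P_+^h\,\|\,P_-^h)=h\theta\ln\frac{1+\theta}{1-\theta}\le4h\theta^2=\frac14 .$$

By Pinsker's inequality, $P_+^h\wedge P_-^h$ has mass at least $1/2$. The two labels differ by $\theta$. Every predictor therefore has loss at least $\frac12\cdot\frac12\cdot\frac{\theta^2}2=\frac1{128h}$. ∎

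### Without Bounded Overlap

**Theorem A.5.** *Fix any $d\ge1$, any $\mathcal X$ as in Section 2, and any $\mathcal Q$.*

1. *Suppose $\mathcal Q$ is transferable. Then $\mathbb EL(\hat f)\to0$ along every sequence $(k,h,\mathcal F,f^*)$ with a common Lipschitz constant $C$, with $k,h\to\infty$, and with $R_{kh}\to0$.*
2. *Suppose $\mathcal Q$ is not transferable. Then there is $c_0>0$ with the following property. For every $k$, there are $h\ge k$ and a class with $C=1$ and $R_{kh}^2\le1/k$ on which every learner has expected loss at least $c_0$ for some $f^*$.*

*Proof of part 1.* Assume $C>0$, and let $e=|\hat f-f^*|$. For fixed $\kappa\ge1$, apply (11) with $\psi=\mathrm{id}$, $\mu=\kappa\bar P$ and $m=\lfloor k/\kappa\rfloor$. By Lemma A.2, $\Pi e^2\to0$ in probability. As $\kappa\to\infty$, the measure $P\wedge\kappa\bar P$ increases to $P^{\rm ac}$, so the expected mass of their difference tends to zero. Since $e\le1$, it follows that

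$$
\Delta:=\mathbb E_{P\sim\mathcal Q}\int e(x,Z)^2\,P^{\rm ac}(dx)\to0\quad\text{in probability}.
$$

Fix $\tau>0$, and cover $\mathcal X$ by finitely many open balls $D$ of radius $\tau$. Let

$$A_D=\{x:\ e(x,z)>5C\tau\text{ for some }z\in D\cap\mathcal X\}.$$

The function $e$ is $2C$-Lipschitz in $z$, so $e>C\tau$ throughout $A_D\times(D\cap\mathcal X)$. Hence $\nu_D^{\rm ac}(A_D)\le\Delta/(C\tau)^2\to0$ in probability. The finite measures $\nu_D\ll\nu_D^{\rm ac}$ are fixed, so $\nu_D(A_D)\to0$ in probability as well. Finally,

$$
L(\hat f)\le2\Big(25C^2\tau^2+\sum_D\nu_D(A_D)\Big)+\frac{2C^2B^2}h .
$$

Take expectations, pass to the limit, and let $\tau\to0$.

*Proof of part 2.* Choose an open ball $D$ and a Borel set $A$ with $\nu_D^{\rm ac}(A)=0<\nu_D(A)$. Let $\varphi(z)=\min\{1,\mathrm{dist}(z,\mathbb R^d\setminus D)\}$, and let $\nu$ be the restriction of $\mathbb E[\varphi(Z)^2P]$ to $A$. Then $\nu\ne0$ and $\nu\le\bar P$.

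For almost every $P$ with $Z\in D$, the restriction $P|_A$ is singular to $\bar P$, and hence to $\nu$. The measure $\nu$ has no atoms. Indeed, an atom $x\in A$ would be an atom of $\bar P$, giving $\nu(\{x\})\le\nu_D(\{x\})=\nu_D^{\rm ac}(\{x\})=0$.

Every standard Borel space with an atomless probability measure is Borel isomorphic to $[0,1]$ with Lebesgue measure (Kechris, 1995, Theorem 17.41). Identify $(A,\nu/\nu(A))$ with this space. Cut it into $N$ equal intervals $E_1,\dots,E_N$, and let $E^N(x)$ be the one containing $x$. A singular measure has derivative zero almost everywhere. Thus, for almost every $P$ with $Z\in D$, we have $N\,P(E^N(x))\to0$ for $\nu$-almost every $x$.

Set $h=N$. Call an interval visited if it contains a training row from a group with $Z_i\in D$. Then

$$
\int\Pr\big(E^N(x)\text{ is visited}\big)\,\nu(dx)\le k\,\mathbb E\Big[\mathbf 1\{Z\in D\}\int\min\{1,N\,P(E^N(x))\}\,\nu(dx)\Big].
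$$

For fixed $k$, the right side tends to zero as $N\to\infty$, by dominated convergence. Choose $N\ge k$ for which it is at most $\nu(A)/2$.

Consider the functions $f_\omega(x,z)=\varphi(z)\sum_c\omega_c\mathbf 1\{x\in E_c\}$ for $\omega\in\{0,1\}^N$. They are $1$-Lipschitz in $z$, and (12) gives $R_{kh}^2\le1/(4k)$. Draw $\omega$ uniformly. Groups with $Z_i\notin D$ have only zero labels, so the bits of the unvisited intervals remain uniform given the training data and all latent laws. The label of a fresh row in such an interval has conditional variance $\varphi(Z)^2/4$. The expected loss, averaged over $\omega$, is therefore at least $c_0=\nu(A)/8$, and the same holds for some fixed $\omega$. ∎
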